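\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}

\title{\bf A Short Proof of Max--Sum Independence for Alpha Tests in Conditional Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem behind the adaptive alpha test of \citet{MFW}: under the null hypothesis, the maximum-type and sum-type statistics have independent Gumbel and normal limits. We redraw the errors on a small fraction of the dates. The sum-type statistic barely moves, while the Gumbel limit, applied to the original and the redrawn assets together, shows that the maximum forgets the dates that were kept. Independence is thus a corollary of a marginal limit theorem. Both marginal limits are proved from standard facts. The original statement omits two scale factors; we supply them and show that it holds exactly when they are negligible.
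\end{abstract}

\noindent{\it Keywords:} Alpha tests, Asymptotic independence, Conditional factor model, Gumbel limit, Noise sensitivity

\section{Introduction}

A factor pricing model is usually checked by testing whether its alphas vanish. The test of \citet{GRS} needs fewer assets $N$ than dates $T$, a restriction lifted by sum-type tests such as that of \citet{PY}. For time-varying loadings, \citet{MLST} built a sum-type test from spline residuals. Maximum-type tests, which suit sparse alternatives, were studied in this model by \citet{MFW}, henceforth MFW, and by \citet{ZLFC}. The main theorem of MFW (Theorem 3.1 of the arXiv version, to which all our comments refer) gives the joint null limit of the two statistics and so justifies combining their $p$-values. \citet{FMW} treat serially dependent errors driven by innovations with independent coordinates.

Max--sum independence is known in many other problems; see \citet{LX}, \citet{He} and \citet{FJLL}. \citet{Shi} recently distilled the usual argument. One expands the event that the maximum is large by inclusion--exclusion. For each finite set of extreme coordinates, one then builds an independent proxy for the sum, with errors small enough to be added over all such sets. MFW do this for Gaussian errors, using Gaussian regression and tail bounds smaller than every power of $N$. They reach other errors by a Lindeberg replacement for the pair of statistics. \citet{SZ} give a general approximation theorem for this last step, which leaves the Gaussian problem to be solved.

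We split the dates instead of the assets. Keep most of the dates and redraw the errors on the rest. The original and the redrawn assets form a panel of $2N$ assets whose correlations are still bounded away from one. If the maximum over $N$ assets stays below a level with probability tending to $e^{-\lambda}$, the same Gumbel theorem gives $e^{-2\lambda}$ for the $2N$ assets. These two probabilities are the first two moments of the conditional probability given the kept dates, which is therefore asymptotically constant. The kept dates nearly determine the sum, and independence follows. This argument, given in Section \ref{sec:main}, takes half a page. It uses no inclusion--exclusion, no Gaussian regression, no tail bound for the sum and no joint Gaussian approximation.

The ideas behind it are classical, although we have not seen them used for this purpose. Two conditionally independent copies were used to prove conditional limit theorems by \citet{Hoeffding}, and the resulting property is a form of mixing in the sense of \citet{Renyi}. That noise-sensitive and noise-stable functions decorrelate goes back to \citet{BKS}; for the sensitivity of Gaussian maxima see \citet{Chatterjee14}. Our proof of the Gumbel limit combines the comparison method of \citet{Berman} with Lindeberg's method for a smoothed maximum, as in \citet{Chatterjee05}; see also \citet{CCK}. It replaces the counting of correlated tuples that MFW adapt from \citet{CLX}. The normal limit follows the martingale method of \citet{Hall84}, and the use of banded inverses for the spline design follows MFW.

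The theorem of MFW needs two repairs. Its hypothesis $L^rT^{3/2}=o(1)$, where $L$ is the number of splines, cannot hold, and we simply drop it. Its conclusion then fails in simple examples, because each statistic lacks a scale factor. We prove the joint limit with these factors, and deduce the printed conclusion in every case in which it is true.

Section \ref{sec:max} treats the maximum-type statistic and Section \ref{sec:adp} the joint limit. Section \ref{sec:conc} concludes, and the Appendix contains all proofs.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\bm z\|_\infty=\max_i|z_i|$. The orthogonal projection on the column space of $\bm A$ is $P_{\bm A}$, and $M_{\bm A}=\bm I-P_{\bm A}$. The letters $c,C$ denote positive constants that may change from line to line, and $a_n\asymp b_n$ means $c\le a_n/b_n\le C$. The standard normal distribution function is $\Phi$, and $F(y)=\exp(-\pi^{-1/2}e^{-y/2})$. Limits are taken as $N,T\to\infty$ jointly.

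\section{The Maximum-type Test}\label{sec:max}

\subsection{Model and Spline Residuals}

Excess returns follow a conditional model with a fixed number $d$ of factors,
\[
R_{it}=\alpha_i(t/T)+\sum_{j=1}^d\beta_{ij}(t/T)f_{jt}+e_{it},\qquad i\le N,\ t\le T,
\]
and the null hypothesis is $H_0:\sum_t\alpha_i(t/T)=0$ for all $i$. Put $\bm x_t=(1,f_{1t},\dots,f_{dt})'$ and $\bm e_t=(e_{1t},\dots,e_{Nt})'$. The time series of asset $i$ are $\bm R_{i\cdot},\bm e_{i\cdot}\in\mathbb R^T$.

Let $\bm B=(B_1,\dots,B_L)'$ be the normalized B-splines of fixed order $q$ on $[0,1]$, for knots whose spacings have bounded ratios. Let $\widetilde{\bm B}=\bm B-T^{-1}\sum_t\bm B(t/T)$. The $t$-th row of the design matrix $\bm Z$ consists of $\widetilde{\bm B}(t/T)'$ and $f_{jt}\bm B(t/T)'$, $j\le d$. The residuals are $\widehat{\bm e}_{i\cdot}=M_{\bm Z}\bm R_{i\cdot}$, and the statistic of MFW is
\[
M_{NT}=\max_{i\le N}\frac{(\widehat{\bm e}_{i\cdot}'\bm 1_T)^2}{T\widehat\sigma_{ii}},\qquad
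\widehat\sigma_{ii}=\frac{\|\widehat{\bm e}_{i\cdot}\|^2}{T-d-1}.
\]
Define the observable quantities
\[
\bm h=M_{\bm Z}\bm 1_T,\qquad \omega=\|\bm h\|^2/T\le1,\qquad \bm a=\bm h/\|\bm h\|.
\]
Since $\widehat{\bm e}_{i\cdot}'\bm 1_T=\widehat{\bm e}_{i\cdot}'\bm h$, we have $M_{NT}/\omega=\max_i(\bm a'\widehat{\bm e}_{i\cdot})^2/\widehat\sigma_{ii}$.

\subsection{The Null Limit}

\begin{assumption}\label{A1}
The functions $\alpha_i$ and $\beta_{ij}$ are H\"older smooth of order $r$, $3/2<r\le q$, with a common H\"older constant.
\end{assumption}

\begin{assumption}\label{A2}
(i) The eigenvalues of $\E\bm x_t\bm x_t'$ lie in $[c,C]$; (ii) $\E\|\bm x_t\|^{4(2+\kappa)}\le C$ for some $\kappa>0$; (iii) the strong mixing coefficients of $\{\bm x_t\}$ satisfy $\sum_l\alpha_{\rm mix}(l)^{\kappa/(2+\kappa)}<\infty$; (iv) the factors are independent of the errors.
\end{assumption}

\begin{assumption}\label{A3}
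The $\bm e_t$ are i.i.d.\ with mean zero and covariance $\bm\Sigma=(\sigma_{ij})$. Moreover $c\le\sigma_{ii}\le C$ and $\E\exp(\eta e_{it}^2/\sigma_{ii})\le C$ for some $\eta>0$.
\end{assumption}

\begin{assumption}\label{A4}
The correlation matrix $\bm R=(r_{ij})$ of $\bm e_t$ satisfies $\|\bm R\|\le C$ and $\max_{i\ne j}|r_{ij}|\le k$ for a constant $k<1$.
\end{assumption}

These assumptions are taken from MFW, with two conventions made explicit. Their spline approximation requires $q\ge r$. We also read their condition $\sigma_{ii}\in(0,\infty)$ uniformly; without a fixed scale, the rate conditions of Section \ref{sec:adp} could always be met by inflating the errors. Only the individual coordinates of $\bm e_t$ are assumed sub-Gaussian.

The leading term of $M_{NT}/\omega$ is $\|\bm W\|_\infty^2$, where
\begin{equation}\label{eq:W}
\bm W=\sum_{t=1}^Ta_t\bm\xi_t,\qquad \xi_{it}=e_{it}/\sigma_{ii}^{1/2}.
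\end{equation}
We state its limit for general independent vectors, because it will be used in dimension $N$ and again in dimension $2N$.

\begin{proposition}\label{P:gumbel}
Let $\bm\xi_1,\dots,\bm\xi_T$ be independent centered vectors in $\mathbb R^m$, $m\to\infty$, with $\E\xi_{it}^2=1$ and $\E\exp(\eta\xi_{it}^2)\le C$. Let $\bm a$ be a nonrandom unit vector with $(\log m)^2\sum_t|a_t|^3\to0$. Suppose that the correlations $r_{ij}$ of $\bm W=\sum_ta_t\bm\xi_t$ satisfy $\sum_{i,j}r_{ij}^2\le Cm$ and $\max_{i\ne j}|r_{ij}|\le k<1$. If $2m\{1-\Phi(u)\}\to\lambda\in(0,\infty)$, then
\[
\Pp(\|\bm W\|_\infty\le u)\to e^{-\lambda}.
\]
\end{proposition}

\begin{theorem}\label{T:max}
Let Assumptions \ref{A1}--\ref{A4} and $H_0$ hold, with $L^3=o(T)$, $\log N=o(T^{1/4})$ and $TL^{-2r}\log N=o(1)$. Then $M_{NT}/\omega=\|\bm W\|_\infty^2+o_p(1)$ and, for all $y$,
\[
\Pp(M_{NT}/\omega-2\log N+\log\log N\le y)\to F(y).
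\]
\end{theorem}

For this marginal result MFW ask only for $TL^{-2r}=o(1)$. We need the extra logarithm because a bias $b$ shifts a square of size $2\log N$ by an amount of order $b\sqrt{\log N}$. It costs nothing in the main theorem, whose hypotheses imply it.

\section{The Adaptive Test}\label{sec:adp}

\subsection{The Sum-type Statistic}

The statistic of \citet{MLST} and its estimated mean and variance are
\[
S_{NT}=\frac1{NT}\sum_i(\widehat{\bm e}_{i\cdot}'\bm 1_T)^2,\qquad
\widehat\mu_{NT}=\frac1{NT}\sum_{i,t}\widehat e_{it}^2h_t^2,\qquad
\widehat\sigma_{NT}^2=\frac{2\widehat\tau^2}{N^2T^2}\sum_{s\ne t}h_s^2h_t^2.
\]
Here $\widehat\tau^2$ estimates $\tau^2=\tr(\bm\Sigma^2)$. With $n=T-(1+d)L$, and with $\widehat{\bm\Sigma}$ the centered sample covariance matrix (divisor $T$) of the residual vectors $\widehat{\bm e}_t$,
\[
\widehat\tau^2=\frac{T^2}{n\{T+(1+d)L-1\}}\Big\{\tr(\widehat{\bm\Sigma}^2)-\frac{\tr^2(\widehat{\bm\Sigma})}n\Big\}.
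\]

\begin{assumption}\label{A5}
(i) $L^3=o(T)$; (ii) $TL^{-2r}N=o(\tau)$; (iii) $T^{-1+\varrho}N^{1+\varrho}L=O(\tau)$ for some $\varrho>0$.
\end{assumption}

All three conditions are hypotheses of MFW's theorem; its remaining hypotheses are not needed. Assumptions \ref{A3} and \ref{A4} give $\|\bm\Sigma\|\le C$ and $\tau^2\asymp\tr\bm\Sigma\asymp N$. Hence Assumption \ref{A5} implies
\begin{equation}\label{eq:rates}
TL^{-2r}\sqrt N\to0,\qquad N^{1+2\varrho}L^2=o(T^2),
\end{equation}
and with them the rate conditions of Theorem \ref{T:max}. Define
\[
Q=\frac1{\sqrt2\,\tau}\sum_{s\ne t}a_sa_t\,\bm e_s'\bm e_t,\qquad
\nu=\Big\{1+\frac{\var(\|\bm e_1\|^2)}{T\tau^2}\Big\}^{1/2}.
\]

\begin{lemma}\label{L:sum}
Let Assumptions \ref{A1}--\ref{A4}, \ref{A5} and $H_0$ hold. Then $Q\stackrel d\to\mathcal N(0,1)$ and $\nu(S_{NT}-\widehat\mu_{NT})/\widehat\sigma_{NT}=Q+o_p(1)$.
\end{lemma}

MFW quote this marginal result, without $\nu$, from \citet{MLST}. We prove it in order to be self-contained and to account for $\nu$.

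\subsection{Asymptotic Independence}

\begin{theorem}\label{T:main}
Let Assumptions \ref{A1}--\ref{A4}, \ref{A5} and $H_0$ hold. Then, for all $x$ and $y$,
\[
\Pp\Big(\nu\,\frac{S_{NT}-\widehat\mu_{NT}}{\widehat\sigma_{NT}}\le x,\ \frac{M_{NT}}\omega-2\log N+\log\log N\le y\Big)\to\Phi(x)F(y).
\]
\end{theorem}

The conclusion printed in MFW is this limit with $\nu$ and $\omega$ replaced by $1$.

\begin{proposition}\label{P:printed}
Under the assumptions of Theorem \ref{T:main}, its conclusion holds with $\nu$ and $\omega$ replaced by $1$ if and only if $\nu\to1$ and $(1-\omega)\log N\stackrel p\to0$.
\end{proposition}

The first condition holds if $N=o(T)$, because $\var(\|\bm e_1\|^2)\le CN^2$. It also holds if $\bm\Sigma^{-1/2}\bm e_t$ has independent entries with bounded fourth moments, because this variance is then $O(\tau^2)$. The second condition holds for factors with mean zero, by Lemma \ref{L:design}.

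Neither condition follows from the assumptions of MFW. Take $N=T$, $L\asymp T^{1/4}$, $q=r=4$, zero alphas, constant betas and one i.i.d.\ factor $f_t\sim\mathcal N(1,1)$. Let $\bm e_t=w_t\bm g_t$, where $\bm g_t\sim\mathcal N(\bm0,\bm I_N)$ and, independently, $w_t^2$ is $1/2$ or $3/2$ with equal probabilities. All their hypotheses hold, apart from the impossible one. Yet $\var(\|\bm e_1\|^2)=N^2/4+5N/2$, so $\nu^2\to5/4$. Also, $(f_1,\dots,f_T)'$ lies in the column space of $\bm Z$, so $\omega\le1-(\sum_tf_t)^2/(T\sum_tf_t^2)\stackrel p\to1/2$.

In practice the $p$-value of the maximum should therefore be computed from $M_{NT}/\omega$. When $\nu\to1$, Theorem \ref{T:main} shows that Fisher's combination of the two $p$-values is then asymptotically $\chi^2_4$ under $H_0$.

\section{Conclusion}\label{sec:conc}

The null independence of the two alpha tests follows from the Gumbel limit for a doubled panel. The argument uses only one property of the sum-type statistic, that it changes little when a small fraction of the dates is removed. It therefore applies to other statistics with this property. We have not treated the results of MFW under alternatives, where the maximum may be governed by a few assets and need not be sensitive to redrawing. Serially dependent errors, for which one would redraw a block of dates, are another natural next case.

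\section{Appendix}

Under $H_0$, Lemma \ref{L:design} gives $\widehat{\bm e}_{i\cdot}=M_{\bm Z}(\bm e_{i\cdot}+\bm\rho_{i\cdot})$, where $\bm\rho_{i\cdot}$ is the spline approximation error. It also shows that, for large $C$, the factors satisfy
\begin{equation}\label{eq:design}
\begin{gathered}
\sum_ta_t^4\le\frac CT,\qquad \sum_t(P_{\bm Z})_{tt}\,a_t^4\le\frac{CL}{T^2},\qquad \max_i\|\bm\rho_{i\cdot}\|^2\le CTL^{-2r},\\
\operatorname{rank}\bm Z=(1+d)L-1
\end{gathered}
\end{equation}
with limiting probability as close to one as we wish. The factors are independent of the errors, and a limit that holds along every sequence of factor paths satisfying \eqref{eq:design} holds uniformly over such paths. So in proving Theorems \ref{T:max} and \ref{T:main} and Lemma \ref{L:sum}, \emph{we treat the factors as nonrandom and assume \eqref{eq:design}}. The quoted facts (F1)--(F6) are stated in Section \ref{sec:facts}.

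\subsection{Proof of Proposition \ref{P:gumbel}}

\begin{proof}
By Mills' ratio, $u^2\sim2\log m$ and $me^{-u^2/2}\asymp u$. Also, for fixed $s$, replacing $u$ by $u+s/u$ replaces $\lambda$ by $\lambda e^{-s}$. Let $\bm G=\sum_ta_t\bm g_t$, where the $\bm g_t$ are centered Gaussian vectors with the covariances of the $\bm\xi_t$, independent of these and of each other.

\medskip\noindent\textbf{Step 1.} The Gaussian case. By (F1),
\[
\big|\Pp(\|\bm G\|_\infty\le u)-\{2\Phi(u)-1\}^m\big|\le C\sum_{i<j}|r_{ij}|e^{-u^2/(1+|r_{ij}|)}.
\]
The $O(m)$ pairs with $|r_{ij}|>1/4$ contribute at most $m^{1-2/(1+k)+o(1)}$. Since $\sum_{i,j}|r_{ij}|\le Cm^{3/2}$, the other pairs contribute at most $m^{3/2-8/5+o(1)}$. Hence $\Pp(\|\bm G\|_\infty\le u)\to e^{-\lambda}$.

\medskip\noindent\textbf{Step 2.} Smoothing. Append to every vector its negative, so that $\|\bm W\|_\infty=\max_{j\le2m}W_j$. Put
\[
\beta=u^{4/3},\qquad \Psi(\bm z)=\exp\Big\{-\sum_je^{\beta(z_j-u)}\Big\}.
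\]
By hypothesis $\beta^3\sum_t|a_t|^3\to0$, so eventually $u|a_t|\le\beta|a_t|\le1$ for all $t$. Taylor's formula then gives $\E e^{uW_j}\le\prod_t(1+u^2a_t^2/2+Cu^3|a_t|^3)\le Ce^{u^2/2}$, whence $\E\sum_je^{u(W_j-u)}\le Cu$.

Fix $\epsilon>0$. If $\max_jz_j>u+\epsilon/u$, then $\Psi(\bm z)\le\exp(-e^{\epsilon u^{1/3}})$. If $\max_jz_j\le u-\epsilon/u$, then
\[
1-\Psi(\bm z)\le\sum_je^{\beta(z_j-u)}\le e^{-\epsilon(u^{1/3}-1)}\sum_je^{u(z_j-u)}.
\]
Taking expectations, we obtain for $\bm W$, and likewise for $\bm G$,
\begin{equation}\label{eq:sandwich}
\Pp(\|\bm W\|_\infty\le u-\epsilon/u)-o(1)\le\E\Psi(\bm W)\le\Pp(\|\bm W\|_\infty\le u+\epsilon/u)+o(1).
\end{equation}
As $\epsilon$ is arbitrary, Step 1 gives $\E\Psi(\bm G)\to e^{-\lambda}$.

\medskip\noindent\textbf{Step 3.} Replacement. Fix $\bm z$ and $\bm v$. Write $\Psi(\bm z+s\bm v)=e^{-H(s)}$ and $\pi_j(s)=e^{\beta(z_j+sv_j-u)}/H(s)$, so that $\sum_j\pi_j(s)=1$ and $H^{(l)}=\beta^lH\sum_j\pi_j(s)v_j^l$. For $0\le s\le1$,
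\begin{align*}
|(e^{-H})'''|&\le\beta^3(H+3H^2+H^3)e^{-H}\sum_j\pi_j(s)|v_j|^3\\
&\le C\beta^3\sum_{j,l}\pi_j(0)\pi_l(0)\,|v_j|^3e^{\beta|v_j|+\beta|v_l|}.
\end{align*}
The first line uses H\"older's inequality. The second uses $\pi_j(s)=\pi_j(0)e^{\beta sv_j}/\sum_l\pi_l(0)e^{\beta sv_l}$ and the convexity of $x\mapsto1/x$. For $\bm v=a_t\bm\xi_t$ or $\bm v=a_t\bm g_t$, the last bound has expectation at most $C\beta^3|a_t|^3$, whatever $\bm z$ is.

Now replace the $\bm\xi_t$ by the $\bm g_t$ one at a time, expanding $\Psi$ around the sum $\bm z$ of the other terms. The terms of order at most two have equal expectations, so
\[
|\E\Psi(\bm W)-\E\Psi(\bm G)|\le C\beta^3\sum_t|a_t|^3\to0.
\]
Thus $\E\Psi(\bm W)\to e^{-\lambda}$. Applying this and \eqref{eq:sandwich} at the levels $u\pm2\epsilon/u$ puts every limit point of $\Pp(\|\bm W\|_\infty\le u)$ between $\exp(-\lambda e^{2\epsilon})$ and $\exp(-\lambda e^{-2\epsilon})$. Let $\epsilon\downarrow0$.
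\end{proof}

\subsection{Proof of Theorem \ref{T:max}}

\begin{proof}
Put
\begin{equation}\label{eq:level}
u=(2\log N-\log\log N+y)^{1/2},\qquad\lambda=\pi^{-1/2}e^{-y/2},
\end{equation}
so that $2N\{1-\Phi(u)\}\to\lambda$. Since $\sum_t|a_t|^3\le(\sum_ta_t^4)^{1/2}\le CT^{-1/2}$ and $\tr(\bm R^2)\le CN$, Proposition \ref{P:gumbel} applies to \eqref{eq:W}. It gives $\Pp(\|\bm W\|_\infty\le u)\to F(y)$, and in particular $\|\bm W\|_\infty^2=O_p(\log N)$.

Next, $\bm a'\widehat{\bm e}_{i\cdot}$ differs from $\sigma_{ii}^{1/2}W_i$, and $\|\widehat{\bm e}_{i\cdot}\|$ from $\|M_{\bm Z}\bm e_{i\cdot}\|$, by at most $\max_i\|\bm\rho_{i\cdot}\|=o(1/\sqrt{\log N})$. By (F2) and a union bound,
\[
\max_i|\widehat\sigma_{ii}/\sigma_{ii}-1|=O_p\big(L/T+\sqrt{(\log N)/T}\big)=o_p(1/\log N).
\]
Therefore $M_{NT}/\omega=\|\bm W\|_\infty^2+o_p(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{T:main}}\label{sec:main}

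\begin{proof}
Let $\mathcal E=\{\|\bm W\|_\infty\le u\}$, with $u$ and $\lambda$ as in \eqref{eq:level}. By Theorem \ref{T:max} and Lemma \ref{L:sum}, it is enough to prove $\Pp(Q\le x,\mathcal E)\to\Phi(x)F(y)$.

Fix $\epsilon\in(0,1/2)$. Since $\max_ta_t^2\to0$, we can choose a set $I$ of dates whose weight $w=\sum_{t\in I}a_t^2$ lies in $[\epsilon,2\epsilon]$. Let $\mathcal G=\sigma(\bm e_t:t\notin I)$.

\medskip\noindent\textbf{Step 1.} The maximum forgets $\mathcal G$. Form $\bm W^*$ from $\bm W$ by replacing $\bm e_t$, $t\in I$, with independent copies. Then $(\bm W,\bm W^*)\in\mathbb R^{2N}$ is again a sum of independent vectors with weights $a_t$, and its correlation matrix is
\[
\begin{pmatrix}\bm R&(1-w)\bm R\\(1-w)\bm R&\bm R\end{pmatrix}.
\]
The off-diagonal entries are at most $\max(k,1-\epsilon)<1$ in absolute value, and the squared entries sum to at most $CN$. So Proposition \ref{P:gumbel} applies at the same level $u$, with $m=2N$ and with $2\lambda$ for $\lambda$. Given $\mathcal G$, the vectors $\bm W$ and $\bm W^*$ are i.i.d. Hence
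\[
\E\{\Pp(\mathcal E\mid\mathcal G)^2\}=\Pp\{\|(\bm W,\bm W^*)\|_\infty\le u\}\to e^{-2\lambda}=F(y)^2.
\]
As $\E\,\Pp(\mathcal E\mid\mathcal G)\to F(y)$, it follows that $\Pp(\mathcal E\mid\mathcal G)\to F(y)$ in mean square.

\medskip\noindent\textbf{Step 2.} The sum is nearly determined by $\mathcal G$. Let $Q_0$ be the part of $Q$ with $s,t\notin I$. The variables $\bm e_s'\bm e_t$, $s<t$, are centered and uncorrelated with variance $\tau^2$, so $\E(Q-Q_0)^2\le2w\le4\epsilon$. Since $Q_0$ is $\mathcal G$-measurable, every $1$-Lipschitz function $g$ with $|g|\le1$ satisfies
\[
\big|\E\,g(Q)\{1_{\mathcal E}-F(y)\}\big|\le\E|Q-Q_0|+\E\big|\Pp(\mathcal E\mid\mathcal G)-F(y)\big|\le2\sqrt\epsilon+o(1).
\]
The left side does not depend on $\epsilon$, so it tends to zero. Because $Q\stackrel d\to\mathcal N(0,1)$, we get $\E\,g(Q)1_{\mathcal E}\to F(y)\int g\,d\Phi$ for all bounded Lipschitz $g$, which proves the claim.
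\end{proof}

\subsection{Proof of Proposition \ref{P:printed}}

\begin{proof}
Let $U=M_{NT}/\omega-2\log N+\log\log N$ and $V=M_{NT}-2\log N+\log\log N$. By Theorem \ref{T:max},
\[
0\le U-V=(1-\omega)\{2+o_p(1)\}\log N,
\]
so sufficiency follows from Slutsky's lemma. Conversely, assume the limit without the factors. Then $(S_{NT}-\widehat\mu_{NT})/\widehat\sigma_{NT}$ and its multiple by the nonrandom $\nu\ge1$ both tend to $\mathcal N(0,1)$, so $\nu\to1$. Also $U$ and $V$ have the same limit law, so the nonnegative variable $\arctan U-\arctan V$ has mean tending to zero. By tightness, $U-V\stackrel p\to0$.
\end{proof}

\subsection{Proof of Lemma \ref{L:sum}}

\begin{proof}
Put $\theta=\tr\bm\Sigma$ and $v=\var(\|\bm e_1\|^2)$. Minkowski's inequality gives $\E\|\bm e_1\|^{2p}\le C_pN^p$ for every $p\ge1$. Let $U$ be $\bm e_1'\bm e_2$ or $\|\bm e_1\|^2-\theta$. Splitting at $|U|=N^{1+\varrho}$ and taking $p$ large, we get $\E U^4\le N^{2+2\varrho}\E U^2+o(1)$. By \eqref{eq:rates}, $N^{2+2\varrho}=o(T^2\tau^2)$. Consequently
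\begin{equation}\label{eq:moments}
\begin{gathered}
\E(\bm e_1'\bm\Sigma\bm e_1)^2\le C\tau^4,\qquad \E(\bm e_1'\bm e_2)^4=o(T^2\tau^4),\\
\E(\|\bm e_1\|^2-\theta)^4\le o(T^2\tau^2)\,v+o(1).
\end{gathered}
\end{equation}

\medskip\noindent\textbf{Step 1.} Normality of $Q$. With $\bm Y_t=\sum_{s<t}a_s\bm e_s$, the variable $Q$ is the sum of the martingale differences $D_t=\sqrt2\,a_t\bm e_t'\bm Y_t/\tau$. Their conditional variances add up to $2\tau^{-2}\sum_ta_t^2\bm Y_t'\bm\Sigma\bm Y_t$. This sum has mean $1-\sum_ta_t^4\to1$. Its variance tends to zero because, uniformly in $t$,
\[
\var(\bm Y_t'\bm\Sigma\bm Y_t)\le\E(\bm e_1'\bm\Sigma\bm e_1)^2\sum_sa_s^4+2\tr(\bm\Sigma^4)=o(\tau^4).
\]
Expanding the fourth power conditionally on $\bm e_t$ gives
\[
\sum_t\E D_t^4\le\frac4{\tau^4}\sum_ta_t^4\Big\{\E(\bm e_1'\bm e_2)^4\sum_sa_s^4+3\E(\bm e_1'\bm\Sigma\bm e_1)^2\Big\}\to0.
\]
Now apply (F3).

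\medskip\noindent\textbf{Step 2.} The numerator. Let $\bm E$ and $\bm\rho$ be the $T\times N$ matrices with columns $\bm e_{i\cdot}$ and $\bm\rho_{i\cdot}$. Assumption \ref{A5}(ii) gives $\|\bm\rho\|_F^2=o(\tau)$. With $\bm\Lambda=\operatorname{diag}(a_t^2)$ and $\bm A=\bm a\bm a'-M_{\bm Z}\bm\Lambda M_{\bm Z}$,
\[
NT\|\bm h\|^{-2}(S_{NT}-\widehat\mu_{NT})=\tr\{(\bm E+\bm\rho)'\bm A(\bm E+\bm\rho)\}.
\]
Since $\|\bm A\|\le1$ and $\|\bm\Sigma\|\le C$, the terms containing $\bm\rho$ are $O_p(\|\bm\rho\|_F+\|\bm\rho\|_F^2)=o_p(\tau)$. The remaining term is
\[
\tr(\bm E'\bm A\bm E)=\sqrt2\,\tau Q+\tr(\bm E'\bm\Delta\bm E),\qquad
\bm\Delta=\bm\Lambda-M_{\bm Z}\bm\Lambda M_{\bm Z}=P_{\bm Z}\bm\Lambda+M_{\bm Z}\bm\Lambda P_{\bm Z}.
\]
The symmetric matrix $\bm\Delta$ has rank $O(L)$, and $\|\bm\Delta\|_F\le2\|P_{\bm Z}\bm\Lambda\|_F\le C\sqrt L/T$ by \eqref{eq:design}. So its absolute eigenvalues sum to $O(L/T)$. As $\E\|\bm E'\bm z\|^2=\theta$ for every unit vector $\bm z$, we get $\E|\tr(\bm E'\bm\Delta\bm E)|\le C\theta L/T=o(\tau)$.

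\medskip\noindent\textbf{Step 3.} The denominator. We have $NT\|\bm h\|^{-2}\widehat\sigma_{NT}=\{2\widehat\tau^2(1-\sum_ta_t^4)\}^{1/2}$, so it remains to prove $\widehat\tau^2/(\tau\nu)^2\stackrel p\to1$. Put $\zeta^2=(T\tau\nu)^2=T^2\tau^2+Tv$, and note that $\theta=o(\zeta)$.

First consider $\bm\Gamma_0=\bm E\bm E'-\theta\bm I$. Its entries on and above the diagonal are centered and uncorrelated, with variances $v$ and $\tau^2$ respectively. Hence $\E\bm\Gamma_0^2=\{(T-1)\tau^2+v\}\bm I$. Entries with disjoint indices are independent, so by \eqref{eq:moments}
\[
\var(\|\bm\Gamma_0\|_F^2)\le C\big\{T\E(\|\bm e_1\|^2-\theta)^4+T^2\E(\bm e_1'\bm e_2)^4+T^3\E(\bm e_1'\bm\Sigma\bm e_1)^2\big\}=o(\zeta^4).
\]
Thus $\|\bm\Gamma_0\|_F/\zeta\stackrel p\to1$. The matrix $\bm\Gamma=(\bm E+\bm\rho)(\bm E+\bm\rho)'-\theta\bm I$ satisfies $\|\bm\Gamma-\bm\Gamma_0\|_F=O_p(\sqrt T\|\bm\rho\|_F+\|\bm\rho\|_F^2)=o_p(\zeta)$.

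Now $T\widehat{\bm\Sigma}=(\bm E+\bm\rho)'\bm J(\bm E+\bm\rho)$, where $\bm J=M_{\bm Z}-\omega\bm a\bm a'$ has eigenvalues $1$ ($n$ times), $1-\omega$ (once) and $0$. So $\bm J_1=\bm J^2-n^{-1}\tr(\bm J)\bm J$ has bounded trace and bounded Frobenius norm. Expanding,
\[
T^2\Big\{\tr(\widehat{\bm\Sigma}^2)-\frac{\tr^2(\widehat{\bm\Sigma})}n\Big\}
=\tr\{(\bm J\bm\Gamma)^2\}-\frac{\tr^2(\bm J\bm\Gamma)}n+2\theta\tr(\bm J_1\bm\Gamma)+\theta^2\tr\bm J_1.
\]
The last two terms are $o_p(\zeta^2)$ because $\theta=o(\zeta)$. In the first two, replacing $\bm\Gamma$ by $\bm\Gamma_0$ costs $o_p(\zeta^2)$. The second is then negligible, as $\E\tr^2(\bm J\bm\Gamma_0)\le(2\tau^2+v)T\le2\zeta^2$. Finally $\E\|(\bm I-\bm J)\bm\Gamma_0\|_F^2\le CL\zeta^2/T$, so the first term is $\|\bm\Gamma_0\|_F^2+o_p(\zeta^2)=\zeta^2\{1+o_p(1)\}$.
\end{proof}

\subsection{Auxiliary facts}\label{sec:facts}

The following published results are the only ones we quote.

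\begin{itemize}
\item[(F1)] \emph{Normal comparison} \citep[Lemma 11.1.2]{LLR}. If $\bm G\in\mathbb R^m$ is centered Gaussian with unit variances and correlations $|r_{ij}|\le k<1$ for $i\ne j$, then for $u>0$
\[
\big|\Pp(\|\bm G\|_\infty\le u)-\{2\Phi(u)-1\}^m\big|\le C_k\sum_{i<j}|r_{ij}|e^{-u^2/(1+|r_{ij}|)}.
\]

\item[(F2)] \emph{Hanson--Wright inequality} \citep{RV}. Let $\bm z\in\mathbb R^T$ have independent centered entries with unit variance and $\E e^{\eta z_t^2}\le C$. For an orthogonal projection $M$ and $0\le s\le T$, $\Pp(|\|M\bm z\|^2-\tr M|>s)\le2e^{-cs^2/T}$.

\item[(F3)] \emph{Martingale limit theorem} \citep[Corollary 3.1]{HH}. If the conditional variances of a martingale difference array $D_t$ have a sum tending to $1$ in probability, and $\sum_t\E D_t^4\to0$, then $\sum_tD_t\stackrel d\to\mathcal N(0,1)$.

\item[(F4)] \emph{B-splines} \citep{deBoor,DL}. The $B_l$ are nonnegative, sum to one, have supports of length $O(1/L)$, and satisfy $B_lB_{l'}=0$ for $|l-l'|\ge q$. The eigenvalues of $L\int_0^1\bm B\bm B'$ lie in $[c,C]$. A function that is H\"older smooth of order $r\le q$ is uniformly within $CL^{-r}$ of a spline.

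\item[(F5)] \emph{Covariance inequality} \citep{Davydov}. If $U$ and $V$ are functions of $\bm x_s$ and $\bm x_t$ with bounded absolute moments of order $2+\kappa$, then $|\operatorname{Cov}(U,V)|\le C\alpha_{\rm mix}(|s-t|)^{\kappa/(2+\kappa)}$.

\item[(F6)] \emph{Banded inverses} \citep{DMS}. If a symmetric matrix $\bm\Omega$ has bounded bandwidth and eigenvalues in $[c,C]$, then $|(\bm\Omega^{-1})_{jl}|\le C'e^{-c'|j-l|}$, where $c',C'>0$ depend only on these bounds.
\end{itemize}

\begin{lemma}\label{L:design}
Let Assumptions \ref{A1}, \ref{A2} and $H_0$ hold, with $L^3=o(T)$. Then $\widehat{\bm e}_{i\cdot}=M_{\bm Z}(\bm e_{i\cdot}+\bm\rho_{i\cdot})$, with $\bm\rho_{i\cdot}$ depending only on the factors. The three bounds in \eqref{eq:design} hold with $C$ replaced by $O_p(1)$, and the rank formula holds with probability tending to one. If the factors have mean zero, then also $1-\omega=O_p(L/T)$.
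\end{lemma}

\begin{proof}
Approximate $\alpha_i$ and $\beta_{ij}$ by splines as in (F4). Under $H_0$, centering the approximant of $\alpha_i$ at most doubles its error. This gives the representation, with $|\rho_{it}|\le CL^{-r}\|\bm x_t\|$.

Let $\bm X$ have rows $\{\bm B(t/T)\otimes\bm x_t\}'$, and let $\bm\Omega=(L/T)\bm X'\bm X$, a banded matrix. The products $B_lB_{l'}$ have uniformly bounded variation, so their Riemann sums are within $O(1/T)$ of their integrals. Hence (F4) and Assumption \ref{A2}(i) put the eigenvalues of $\E\bm\Omega$ in $[c,C]$. By (F5), each of the $O(L)$ nonzero entries of $\bm\Omega$ has variance $O(L/T)$, so $\E\|\bm\Omega-\E\bm\Omega\|_F^2=O(L^2/T)\to0$. We may therefore assume that $\bm\Omega$ has eigenvalues in $[c,C]$. By (F6), the absolute row sums of $\bm\Omega^{-1}$ are then bounded.

Let $\bm b=T^{-1}\sum_t\bm B(t/T)\otimes(1,0,\dots,0)'$. Its entries lie in $[0,C/L]$ and sum to one, so $\bm b'\bm\Omega^{-1}\bm b\asymp1/L$. The column space of $\bm Z$ is $\{\bm X\bm\gamma:\bm b'\bm\gamma=0\}$, which gives the rank. Moreover $\bm1_T=\bm X\bm\gamma_0$ with $\bm b'\bm\gamma_0=1$. It follows that
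\[
\bm h=\frac{\bm X\bm\Omega^{-1}\bm b}{\bm b'\bm\Omega^{-1}\bm b},
\]
because this vector is orthogonal to that space and differs from $\bm1_T$ by an element of it. Thus
\[
\|\bm h\|^2=\frac{T/L}{\bm b'\bm\Omega^{-1}\bm b}\asymp T,\qquad |h_t|\le C\|\bm x_t\|,\qquad (P_{\bm Z})_{tt}\le(P_{\bm X})_{tt}\le\frac{CL}T\|\bm x_t\|^2.
\]
The bounds in \eqref{eq:design} follow from $\sum_t\|\bm x_t\|^6=O_p(T)$.

If the factors have mean zero, then $\E\|\bm X'\bm1_T-T\bm b\|^2=O(T)$ by (F5). Hence
\[
T(1-\omega)=\sup_{\bm b'\bm\gamma=0,\ \bm\gamma\ne\bm0}\frac{(\bm1_T'\bm X\bm\gamma)^2}{\|\bm X\bm\gamma\|^2}\le\frac{CL}T\|\bm X'\bm1_T-T\bm b\|^2=O_p(L).\qedhere
\]
\end{proof}

\end{document}
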